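# A SHORT CONVERGENCE PROOF FOR SUCCESSIVE LINEAR-QUADRATIC PROGRAMMING WITH CONTROLLED GROWTH OF THE LP RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the global convergence theorem of Byrd, Gould, Nocedal, and Waltz [*SIAM J. Optim.*, 16 (2005), pp. 471–489] for successive linear-quadratic programming with a fixed penalty parameter. It assumes bounded iterates, bounded model Hessians, continuous first derivatives, and a mild condition on the growth of the linear programming radius. Lipschitz continuity of the derivatives is not needed. The growth condition is missing from the original statement, although the original proof uses a stronger form of it. An example in two variables shows that the theorem is false without it.

## 1. Introduction.

This paper concerns the convergence of successive linear-quadratic programming (SLQP) for the problem

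$$
\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\ge 0, \tag{1.1}
$$

with $f$, $h$, and $g$ continuously differentiable on $\mathbb R^n$. The method works with the exact penalty function

$$
\phi(x)=f(x)+\sigma\|h(x)\|+\sigma\|\min(g(x),0)\|, \tag{1.2}
$$

in which the norm is polyhedral and $\sigma>0$ is fixed. At each iteration a linear program (LP) supplies a direction, and a piecewise quadratic model determines the step. Each of the two stages has its own trust region.

The main convergence theorem of Byrd, Gould, Nocedal, and Waltz [3, Theorem 3.8] says that the method either reaches a critical point of $\phi$ or drives a criticality measure to zero along a subsequence. The difficulty lies in the two radii. The guaranteed model decrease is governed by the smaller radius, while the step, and hence the model error, may be governed by the larger one.

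We avoid this mismatch by comparing both quantities with the smaller radius *after* it has been updated. Whenever that radius decreases, the update rules themselves bound the step by a fixed multiple of its new value. Away from critical points, the model error is then negligible beside the model decrease, so the radius could not have been reduced.

The statement in [3] needs one correction. Its proof relies on a property of the LP radii that the algorithm does not guarantee, and the theorem as printed is false. We assume a weaker form of that property (P3 below). It holds whenever the LP radius, or the factor by which it can grow in one iteration, is bounded. No other hypothesis is added, and the conclusion is unchanged.

The rest of this section fixes the setting and discusses earlier work. Section 2 recalls the algorithm, and section 3 contains the entire convergence proof. The counterexample is in section 4, and section 5 concludes.

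### 1.1. The composite setting.

As in [3], we treat the more general objective

$$
\phi(x)=\omega(F(x)),
$$

where $F:\mathbb R^n\to\mathbb R^m$ is smooth and $\omega:\mathbb R^m\to\mathbb R$ is convex and Lipschitz continuous. Taking $F=(f,g,h)$ covers (1.2). The models at an iterate $x_k$ are

$$
\ell_k(d)=\omega\big(F(x_k)+F'(x_k)d\big),\qquad q_k(d)=\ell_k(d)+\tfrac12 d^TB_kd,
$$

with $B_k$ a symmetric matrix. We write

$$
L_k(d)=\phi(x_k)-\ell_k(d)
$$

for the decrease in the linear model. This function is concave and vanishes at the origin, so

$$
L_k(td)\ge tL_k(d)\qquad\text{for } 0\le t\le 1. \tag{1.3}
$$

### 1.2. Existing convergence analyses.

SLQP methods go back to Fletcher and Sainz de la Maza [6]. The version with two trust regions is described in [2] and analyzed in [3], where the theorem follows from six lemmas and a corollary. The central step, [3, Lemma 3.6], uses a quadratic bound on the model error to bound the squared step length from below. This yields a recursion for each radius, and the two recursions are then combined.

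The closest later work that we know of is by Hansknecht, Kirches, and Manns [7], who extend the analysis to noisy functions through the same recursions. Their algorithm caps the LP radius, so our counterexample does not apply to it. Composite problems with a single trust region are treated by Fletcher [5], Yuan [10], and Burke and Engle [1]. For smooth problems with one radius, Rieussec and Bastin [9] study general update rules, including the role of bounded expansion when the model Hessians are unbounded.

Several of our ingredients are borrowed. The criticality measure is Yuan's [10]. Tracking the smaller radius is an idea from [3], and our Lemma 3.1 condenses, with a full proof, what we need from Lemmas 3.1–3.3 and 3.5 and from Case 2 of Theorem 3.8 of that paper. With a single trust region, it is classical to obtain a contradiction by showing that the reduction ratio tends to one as the radius shrinks [4, 5]. It is also classical to assume only uniform continuity of the derivatives [8].

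Our contribution to the proof is the comparison with the updated radius. It makes the classical argument work for two trust regions, and it removes the quadratic error bound and both recursions. We have not found this argument or the counterexample in the literature.

## 2. The SLQP algorithm.

The two trust regions are defined by norms $\|\cdot\|_{\rm LP}$ and $\|\cdot\|$ on $\mathbb R^n$. Fix $\gamma\ge1$ with

$$
\|d\|\le\gamma\|d\|_{\rm LP}\qquad\text{for all } d. \tag{2.1}
$$

The following is Algorithm 2.1 of [3] in our notation.

**ALGORITHM 2.1.** Choose $x_0$, radii $\Delta_0,\Delta_0^{\rm LP}>0$, and constants $0<\rho_u\le\rho_s<1$, $0<\kappa_l\le\kappa_u<1$, $\eta,\tau\in(0,1)$, and $\theta>0$. Repeat the following for $k=0,1,\dots$, stopping if $x_k$ is critical (Definition 3.1).

1. *LP step.* Let $d_k^{\rm LP}$ maximize $L_k(d)$ over $\|d\|_{\rm LP}\le\Delta_k^{\rm LP}$.

2. *Cauchy and trial steps.* Starting from $\alpha=\min(1,\Delta_k/\|d_k^{\rm LP}\|)$, multiply $\alpha$ by $\tau$ until $d=\alpha d_k^{\rm LP}$ satisfies
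$$
\phi(x_k)-q_k(d)\ge\eta L_k(d). \tag{2.2}
$$
Call the result $d_k^{\rm C}=\alpha_kd_k^{\rm LP}$. Take any $d_k$ with $\|d_k\|\le\Delta_k$ and $q_k(d_k)\le q_k(d_k^{\rm C})$.

3. *Acceptance.* Let
$$
p_k=\phi(x_k)-q_k(d_k),\qquad \rho_k=\frac{\phi(x_k)-\phi(x_k+d_k)}{p_k}.
$$
If $\rho_k\ge\rho_u$, the iteration is *successful* and $x_{k+1}=x_k+d_k$. If not, $x_{k+1}=x_k$.

4. *Radius of the quadratic model.* Choose $\Delta_{k+1}\ge\Delta_k$ if $\rho_k\ge\rho_s$. Otherwise choose
$$
\kappa_l\|d_k\|\le\Delta_{k+1}\le\kappa_u\Delta_k. \tag{2.3}
$$

5. *LP radius.* After a successful iteration, choose
$$
\Delta_{k+1}^{\rm LP}\ge\|d_k^{\rm C}\|_{\rm LP},\qquad\text{with }\Delta_{k+1}^{\rm LP}\le\Delta_k^{\rm LP}\text{ if }\alpha_k<1. \tag{2.4}
$$
After an unsuccessful one, choose
$$
\min\big(\theta\|d_k\|_{\rm LP},\Delta_k^{\rm LP}\big)\le\Delta_{k+1}^{\rm LP}\le\Delta_k^{\rm LP}. \tag{2.5}
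$$

The LP radius can therefore increase only at iterations in the set

$$
\mathcal J=\{k:\ \rho_k\ge\rho_u\ \text{and}\ \alpha_k=1\}.
$$

In particular, $\mathcal J$ is infinite if $\{\Delta_k^{\rm LP}\}$ is unbounded.

## 3. Convergence for a fixed penalty parameter.

We use three assumptions.

**P1.** The iterates are bounded, and $F$ is continuously differentiable on an open set containing their closure.

**P2.** There is a $\beta>0$ with $|d^TB_kd|\le\beta\|d\|^2$ for all $k$ and $d$.

**P3.** If $\{\Delta_k^{\rm LP}\}$ is unbounded, then its subsequence indexed by $\mathcal J$ does not tend to zero.

Assumption P1 is weaker than its counterpart in [3], which asks for bounded iterates and Lipschitz continuous derivatives. Assumption P2 is the same as there. Assumption P3 is weaker than the assertion, made in Case 2 of the proof of [3, Theorem 3.8], that an unbounded LP radius exceeds $1$ for infinitely many $k\in\mathcal J$.

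A sufficient condition for P3 is that, for some constant $C$ and all $k$,

$$
\Delta_{k+1}^{\rm LP}\le C\max(1,\Delta_k^{\rm LP}). \tag{3.1}
$$

Indeed, if $\Delta_k^{\rm LP}\to0$ along $\mathcal J$, then (3.1) gives $\Delta_{k+1}^{\rm LP}\le\max(C,\Delta_k^{\rm LP})$ for all large $k$, so the LP radii are bounded.

**DEFINITION 3.1.** *Let*

$$
\Psi(x)=\phi(x)-\min_{\|d\|_{\rm LP}\le1}\omega\big(F(x)+F'(x)d\big).
$$

*A point $x$ is critical for $\phi$ if $\Psi(x)=0$.*

We write $\Psi_k=\Psi(x_k)=\max_{\|d\|_{\rm LP}\le1}L_k(d)$, which is $\Psi_k(1)$ in [3]. By (1.3), using another norm changes $\Psi$ by at most a constant factor, so the choice does not affect the theorem.

We first record four elementary facts. By P1, $F'$ is bounded and uniformly continuous on a compact neighborhood of the closure of the iterates. Since $\omega$ is Lipschitz continuous and P2 holds, there is a $\lambda>0$ such that

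$$
L_k(d)\le\lambda\|d\|_{\rm LP}\qquad\text{for all } k \text{ and } d, \tag{3.2}
$$

and

$$
\phi(x_k+d)-q_k(d)=o(\|d\|)\qquad\text{as } d\to0,\text{ uniformly in } k. \tag{3.3}
$$

Next, apply (1.3) to a maximizer defining $\Psi_k$, with the factor $\min(\Delta_k^{\rm LP},1)$, and then to $d_k^{\rm LP}$. This gives

$$
L_k(td_k^{\rm LP})\ge t\min(\Delta_k^{\rm LP},1)\,\Psi_k\qquad\text{for } 0\le t\le1. \tag{3.4}
$$

At a noncritical iterate the search in step 2 therefore terminates, because the quadratic term is $O(\alpha^2)$. Moreover $p_k\ge\eta L_k(d_k^{\rm C})>0$, so $d_k^{\rm C}$ and $d_k$ are nonzero and both radii stay positive.

Finally, a successful iteration reduces $\phi$ by at least $\rho_up_k$, and $\{\phi(x_k)\}$ is bounded below by P1. Hence

$$
\sum_{k\ \text{successful}}p_k<\infty. \tag{3.5}
$$

The only lemma we need bounds the Cauchy step and the model decrease from below.

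**LEMMA 3.1.** *Assume* P1–P3, *and suppose that the algorithm does not stop and that $\Psi_k\ge\delta>0$ for all $k$. Then there are constants $c,\mu>0$ such that, for all $k$,*

$$
\|d_k^{\rm C}\|_{\rm LP}\ge r_k\quad\text{and}\quad p_k\ge\eta\mu r_k,\qquad\text{where }\ r_k=\min\big(\Delta_k/\gamma,\ \Delta_k^{\rm LP},\ c\big). \tag{3.6}
$$

*Proof.* For $k\in\mathcal J$, (3.4) gives $p_k\ge\eta\delta\min(\Delta_k^{\rm LP},1)$. If $\mathcal J$ is infinite, (3.5) then forces $\Delta_k^{\rm LP}\to0$ along $\mathcal J$. By P3, the LP radii thus have an upper bound $\Delta_{\max}\ge1$. Put $\mu=\delta/\Delta_{\max}$. Since $\min(\Delta_k^{\rm LP},1)\ge\|d_k^{\rm LP}\|_{\rm LP}/\Delta_{\max}$, (3.4) yields

$$
L_k(d)\ge\mu\|d\|_{\rm LP}\qquad\text{for } d \text{ on the segment } [0,d_k^{\rm LP}].
$$

In particular $p_k\ge\eta\mu\|d_k^{\rm C}\|_{\rm LP}$, and only the first inequality in (3.6) remains. Take

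$$
c=\min\left(\frac{\delta}{\lambda},\ \frac{2\tau(1-\eta)\mu}{\beta\gamma^2}\right).
$$

If step 2 backtracked, then $d=d_k^{\rm C}/\tau$ lies on the segment and violates (2.2). Hence

$$
(1-\eta)\mu\|d\|_{\rm LP}\le(1-\eta)L_k(d)<\tfrac12d^TB_kd\le\tfrac12\beta\gamma^2\|d\|_{\rm LP}^2,
$$

and so $\|d_k^{\rm C}\|_{\rm LP}\ge c$.

If it did not, then either $d_k^{\rm C}$ is on the boundary of one of the trust regions, or $d_k^{\rm C}=d_k^{\rm LP}$ is interior to the LP trust region. In the first case $\|d_k^{\rm C}\|_{\rm LP}\ge\min(\Delta_k/\gamma,\Delta_k^{\rm LP})$. In the second, $d_k^{\rm C}$ is a local, hence global, maximizer of the concave function $L_k$. Then (3.2) gives $\lambda\|d_k^{\rm C}\|_{\rm LP}\ge L_k(d_k^{\rm C})\ge\delta$, so again $\|d_k^{\rm C}\|_{\rm LP}\ge c$. □

The theorem now follows by reading the lower bounds on the new radii in (2.3) and (2.5) as upper bounds on the step.

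**THEOREM 3.2.** *Let Algorithm* 2.1 *be applied to $\phi$, and assume* P1–P3. *Then either $\Psi_l=0$ for some $l\ge0$, or*

$$
\liminf_{k\to\infty}\Psi_k=0.
$$

*Proof.* Suppose not. Then $\inf_k\Psi_k>0$ and Lemma 3.1 applies.

The positive numbers $r_k$ have infimum zero. This follows from (3.5) and (3.6) if infinitely many iterations are successful, and from (2.3) otherwise. Taking their successive record lows, we obtain an infinite set $\mathcal K$ of indices along which

$$
r_{k+1}<r_k\qquad\text{and}\qquad r_{k+1}\to0.
$$

Let $k\in\mathcal K$. Since $r_{k+1}<c$, there are two possibilities.

- *$r_{k+1}=\Delta_{k+1}/\gamma$.* Then $\Delta_{k+1}<\Delta_k$, so $\rho_k<\rho_s$, and (2.3) gives $\kappa_l\|d_k\|\le\gamma r_{k+1}$.

- *$r_{k+1}=\Delta_{k+1}^{\rm LP}$.* Then $\Delta_{k+1}^{\rm LP}<r_k\le\|d_k^{\rm C}\|_{\rm LP}$, which rules out (2.4), so $\rho_k<\rho_u\le\rho_s$. As $\Delta_{k+1}^{\rm LP}<\Delta_k^{\rm LP}$, (2.5) and (2.1) give $\theta\|d_k\|\le\gamma r_{k+1}$.

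Thus $\rho_k<\rho_s$ and $\|d_k\|=O(r_{k+1})$ along $\mathcal K$. By (3.3) and (3.6),

$$
0<1-\rho_s<1-\rho_k=\frac{\phi(x_k+d_k)-q_k(d_k)}{p_k}\le\frac{o(r_{k+1})}{\eta\mu\,r_{k+1}}\longrightarrow0
$$

along $\mathcal K$, a contradiction. □

Since $\Psi$ is continuous on the compact closure of the iterates, under P1–P3 the algorithm either stops at a critical point or has a critical cluster point.

*Remark.* The parameter list in [3] says only $\eta>0$, although the estimates there need $\eta<1$. Nothing is lost by our restriction. For $d=\alpha d_k^{\rm LP}$, the test (2.2) reads

$$
(\eta-1)L_k(\alpha d_k^{\rm LP})/\alpha^2\le-\tfrac12(d_k^{\rm LP})^TB_kd_k^{\rm LP}.
$$

If $\eta\ge1$, then by (1.3) the left side cannot decrease as $\alpha$ decreases. The search therefore accepts its first trial or never ends. For a run in which every search ends, the proof above applies with $c=\delta/\lambda$ and the backtracking case omitted.

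## 4. Unrestricted growth of the LP radius.

Rule (2.4) lets the LP radius jump from an arbitrarily small value to an arbitrarily large one. The radius may then be unbounded even though it tends to zero along the iterations that increase it. This is the case overlooked in [3], and convergence can fail in it.

**THEOREM 4.1.** *There is a run of Algorithm* 2.1 *on a convex quadratic program that satisfies all the hypotheses of* [3, Theorem 3.8], *and hence* P1 *and* P2, *but has $\Psi_k\ge\frac12$ for every $k$.*

*Proof.* Write $x=(u,v)$, and minimize $\frac12v^2$ subject to $u=0$. With $\sigma=1$,

$$
\phi(u,v)=|u|+\tfrac12v^2.
$$

Let $B_k=\operatorname{diag}(0,1)$, the Hessian of the Lagrangian. Then $q_k(d)=\phi(x_k+d)$, so $\rho_k=1$ for all $k$.

Take $\|\cdot\|_{\rm LP}=\|\cdot\|_\infty$, $\|\cdot\|=\|\cdot\|_2$, $\eta=\tau=\frac12$, $d_k=d_k^{\rm C}$, and $x_0=(1,\frac16)$. With $s_j=2^{-j-3}$, choose

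$$
\Delta_{2j}^{\rm LP}=2/s_j,\qquad\Delta_{2j+1}^{\rm LP}=s_j,\qquad\Delta_{2j}=\Delta_{2j+1}=4/s_j.
$$

The radii $\Delta_k$ are nondecreasing, as step 4 requires, and are large enough that every search starts from $\alpha=1$. Rule (2.4) is checked below.

At a point with $u>0$ and $v\ne0$, the unique LP step is

$$
d^{\rm LP}=-\big(\min(u,\Delta^{\rm LP}),\ \Delta^{\rm LP}\operatorname{sign}v\big).
$$

A trial step $(d_u,d_v)$ on the segment $[0,d^{\rm LP}]$ satisfies (2.2) exactly when

$$
d_v^2\le|d_u|+|v|\,|d_v|. \tag{4.1}
$$

We show by induction that

$$
|v_{2j}|=\tfrac43s_j\qquad\text{and}\qquad\tfrac12+4s_j\le u_{2j}\le1. \tag{4.2}
$$

This holds for $j=0$. Assume it for $j$, and write $s=s_j$.

*Iteration $2j$.* A trial step with $|d_v|=t$ has $|d_u|=tsu_{2j}/2$, so (4.1) becomes $t\le(\frac12u_{2j}+\frac43)s$. The right side lies strictly between $s$ and $2s$. The trial values $t=2/s,1/s,\dots$ are consecutive powers of two, so $t=s$ is the first one accepted. Thus $\|d_{2j}^{\rm C}\|_\infty=s$, and the choice $\Delta_{2j+1}^{\rm LP}=s$ obeys (2.4). The step reduces $u$ by at most $s^2/2$ and leaves $|v_{2j+1}|=s/3$.

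*Iteration $2j+1$.* Since $u_{2j+1}>s$, the LP step has $|d_u|=|d_v|=s$ and satisfies (4.1). Hence $\alpha_{2j+1}=1$, and (2.4) allows $\Delta_{2j+2}^{\rm LP}=2/s_{j+1}$. The step reduces $u$ by $s$ and leaves $|v_{2j+2}|=\frac23s=\frac43s_{j+1}$.

Together the two iterations reduce $u$ by at most $2s=4s_j-4s_{j+1}$, which proves (4.2) for $j+1$.

The iterates are therefore bounded. The problem functions are polynomials, $B_k$ is constant, and $\phi\ge0$, so the hypotheses of [3, Theorem 3.8] hold. Yet $\Psi_k=u_k+|v_k|\ge\frac12$ for all $k$. □

## 5. Conclusions and perspectives.

Under P1–P3, the convergence of SLQP rests on one Cauchy step estimate and one observation: when the smaller radius decreases, the step is at most a fixed multiple of its new value. A first-order bound on the model error then suffices.

Assumption P3 cannot be dropped, even for a convex problem with exact models and unique LP solutions, but the safeguard (3.1) enforces it. The result of [3, Theorem 4.3] on bounded penalty parameters is deduced from the fixed-parameter theorem, so it too should be read with P3. We have not reexamined the case of unbounded penalty parameters.
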